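# The Price of Transient Behavior in Multi-Agent Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much regret is caused by travel when $N$ agents, each covering at most $K$ vertices, learn and cover a Gaussian process density on a graph with vertex set $V$ and diameter $D$. We define the *price of transient behavior* as the optimal Bayesian regret over a known horizon $T$, minus the optimal Bayesian regret $R$ of agents that can teleport. The bound of Zhang, Ma and Li accounts for travel by a term of order $P\log T$, where $P=NDK|V|$. We show that the price can be as large as the geometric mean $\sqrt{RP}$, up to logarithmic factors. The hard instances use a directed graph and a correlated prior tuned to $T$. They require $N,K,D$ to be at least logarithmic, a vertex budget of at least $2(NK+D)$, noise variance at most one, and a long horizon. In particular, $O(\log T)$ identical agents on $O(\log^2T)$ vertices can be forced to pay $\Omega(T^{1/4})$. Conversely, for rewards of unit scale and agents that may wait, a black-box reduction bounds the price by $\widetilde O(\sqrt{RP}+P)$ on every strongly connected graph. The exponent $1/4$ is therefore optimal among bounds that are polynomial in the size of the instance.

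**Keywords:** Multi-agent coverage control, Gaussian processes, regret lower bounds, switching costs, online discrepancy

## 1 Introduction

In multi-agent coverage control (MAC), a team of mobile sensors positions itself to cover as much of a density as possible. Classical methods take the density as given (Cortés et al., 2004). An unknown density is usually modeled as a Gaussian process (GP) and learned from noisy measurements (Wei et al., 2021, 2026). Prajapat et al. (2022) proved sublinear regret in this setting. They charge the agents only in measurement rounds, as though the agents could teleport between rounds.

Zhang, Ma and Li (2024) also charge for every step of the journey. For rewards of unit scale, their main theorem bounds the (approximate) regret of their algorithm MAC-DT by

$$
\underbrace{\widetilde O\big(\sigma\sqrt{\gamma_{2NT}K|V|T}\big)}_{\text{Part I}}+\underbrace{\widetilde O\big(NDK|V|\big)}_{\text{Part II}},\tag{1}
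$$

where $\sigma^2$ is the noise variance and $\gamma_{2NT}$ is the information gain. This form suggests that travel adds only a logarithmic term in $T$ to the cost of learning. However, Part I is only an upper bound on the cost of learning, and its slack can hide further costs of travel. Can Part I be lowered to the optimal regret of teleporting agents while Part II stays logarithmic? If not, how large must the additive term be?

**Our contribution:** We show that the additive term can be polynomial in $T$, and we find its worst-case exponent for Bayesian regret with a known horizon.

Theorem 1 constructs instances on which the term is, up to logarithmic factors, the geometric mean of Part II and the optimal teleporting regret. The agents are identical and cover their 1-hop neighborhoods in a directed graph. The prior depends on $T$, and the parameters must satisfy condition (4) below. Overlaps between footprints make the team's reward a quadratic function of a number written in binary by the agents' positions. Teleporting agents adjust this number after every measurement, whereas mobile agents must either travel or let it go stale. Logarithmically many agents suffice for a price of $\Omega(T^{1/4})$.

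Theorem 2 shows that this is the worst case when agents may wait. Any teleporting algorithm can be run on the graph at $1+\varepsilon$ times its expected regret, plus $\widetilde O(1/\varepsilon)$ times Part II. The exponent of $1/\varepsilon$ is optimal.

**Other related works** Two-part bounds like (1) also hold for graph bandits (Zhang, Johansson and Li, 2023; Paschalidis et al., 2024). The lower bound used for graph bandits comes from the complete graph, so it does not measure travel. In stochastic bandits, switching costs leave the leading asymptotic term unchanged (Agrawal et al., 1988). A doubly logarithmic number of switches per arm preserves the minimax rate up to logarithms (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019). Guha and Munagala (2009) give constant-factor approximations for Bayesian bandits with metric switching costs. These results do not determine the difference between the two optimal regrets. For controlled diffusions with finitely many controls, Barles and Jakobsen (2005) bound the analogous difference by the cube root of the switching cost.

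We borrow three ideas. The square-root cost of tracking a random walk under a fixed adjustment fee comes from menu-cost models (Barro, 1972; Dixit, 1991). Feeding a simulated learner from queues of stored samples comes from Joulani et al. (2013). Our rule for choosing trips is a small-probability version of the self-balancing walk of Alweiss et al. (2021). That walk was adapted to thinning by Dwivedi and Mackey (2021) and to unequal probabilities by Arbour et al. (2022).

## 2 Problem Setup and Preliminaries

### 2.1 Multi-agent Coverage Control

We use the model of Zhang, Ma and Li (2024). The known directed graph $G$ is strongly connected and has diameter at most $D\ge1$. Every vertex has a self-loop, so agents may wait, as they do in MAC-DT. Agent $i$ at vertex $v$ covers a nonempty *footprint* $s_i(v)\subseteq V$ of size at most $K$. Given a reward map $w:V\to\mathbb R$, a *configuration* $\mathbf v=(v_1,\dots,v_N)$ has reward and gap

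$$
F(\mathbf v)=\sum_{v\in\cup_i s_i(v_i)}w(v),\qquad \Delta(\mathbf v)=\max_{\mathbf v'}F(\mathbf v')-F(\mathbf v)\in\big[0,\,2NK\|w\|_\infty\big].
$$

At each step, every agent traverses an edge, evaluates one vertex $v$ of its footprint, and observes $w(v)$ plus independent $\mathcal N(0,\sigma^2)$ noise. An *action* consists of a configuration and the evaluation points. The regret is $R(\texttt{Alg},T,w)=\sum_{t=1}^T\Delta(\mathbf v_t)$.

Algorithms are centralized, may randomize, and know $T$. We call the algorithms just described *mobile*. A *teleporting* algorithm has the same footprints and observations but may choose any configuration at each step.

### 2.2 Gaussian Processes and the Price of Transient Behavior

Let $w\sim\mathcal{GP}(\mu,\kappa)$ with a known mean and a known positive semidefinite kernel, and put $B=\mathbb E\|w\|_\infty$. Write $R(\texttt{Alg})=\mathbb E\,R(\texttt{Alg},T,w)$, where the expectation includes the prior. Let $R^\star_G$ and $R^\star_{\rm tel}$ be its infima over mobile and teleporting algorithms.

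**Definition 1.** The *price of transient behavior* is $\Pi=R^\star_G-R^\star_{\rm tel}$.

The $\alpha$-approximated regret of Zhang, Ma and Li (2024) differs from the regret by a term that does not depend on the algorithm. It therefore gives the same $\Pi$ for every $\alpha$.

## 3 Instance and Algorithm Design

### 3.1 The Hard Instance

Fix $N,K,D,T,\sigma$ and a budget of $M$ vertices. Put $A=10^7$ and

$$
L=\lceil\log_2(MT)\rceil,\quad k=\lfloor K/2\rfloor,\quad d=\lfloor D/2\rfloor,\quad m=\lfloor M/(12L)\rfloor,
$$

$$
\nu^2=\frac{\sigma^2}{\sum_{i=1}^L4^{-i}},\qquad n_0=\frac{T}{A^3L^3m},\qquad \tau=\frac{\nu}{\sqrt{n_0}}.
$$

Choose $m$ distinct strings $j\in\{\pm1\}^L$, called *modes*. The unknowns are independent variables $\theta_j\sim\mathcal N(0,\tau^2)$, one per mode.

**Roles and Stations.** There are $N$ *roles*, split into $L$ teams of size at least $\lfloor N/L\rfloor$. Each team is an ordered list that starts with a leader and continues with followers. Each role owns some vertices, called its *stations*. A leader has one station for each label $(j,b)$, where $j$ is a mode and $b\in\{\pm1\}$. A follower has one station for each label $(a,b)\in\{\pm1\}^2$. Any agent may occupy any station.

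**Targets.** All reward lies on further vertices called *targets*, of four kinds.

1. *Base targets.* Each role has $k$ targets of reward $1$, attached to all its stations.
2. *Tie targets.* To tie a label bit of one role to a label bit of another, create two targets of reward $1$, named $+$ and $-$. A station of the first role is attached to the target named by its bit. A station of the second role is attached to the target named by the opposite of its bit. We tie all $L$ bits of $j$ between consecutive leaders. Within team $i$, we tie the leader's $(j_i,b)$ to the first follower's $(a,b)$, and we tie both bits between consecutive followers.
3. *Signal targets.* Station $(j,b)$ of leader $i$ has its own target, of reward $\frac12+b2^{-i}\theta_j$.
4. *Overlap targets.* For each $i<i'$ and each sign $b$, there is a target of reward $\tau2^{1-i-i'}$. It is attached to all stations of leaders $i$ and $i'$ that have sign $b$.

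The map $w$ is affine in $\theta$, so it is a GP.

**The Graph.** Take a directed corridor $o_1\to\dots\to o_d$ and a balanced binary out-tree rooted at $o_d$ whose leaves are the stations. Add an edge from each station to each attached target, an edge from every target to $o_1$, and all self-loops. Every agent covers its location and that location's out-neighbors. The starting locations are arbitrary.

**Formations.** A configuration is a *formation* if every role has exactly one agent on its stations and all tied bits agree. Up to a permutation of the agents, a formation is determined by its mode $j$ and its *level*

$$
x=\sum_{i=1}^Lb_i2^{-i},
$$

where $b_i$ is the sign of leader $i$. The levels are the odd multiples of $2^{-L}$ in $(-1,1)$.

A formation covers all base and tie targets, and its signal targets contribute $L/2+\theta_jx$. Leaders $i<i'$ cover $(3-b_ib_{i'})/2$ of their two overlap targets. Since $x^2=\sum_i4^{-i}+2\sum_{i<i'}2^{-i-i'}b_ib_{i'}$, its reward is

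$$
F(j,x)=F_0+\theta_jx-\tfrac{\tau}{2}x^2\tag{2}
$$

for a constant $F_0$.

### 3.2 Coverage Control with Balanced Thinning

Algorithm 1 applies to any instance. It converts a teleporting algorithm $\texttt{Tel}$ into a mobile one.

**Simulation from Stored Samples.** We run $\texttt{Tel}$ virtually and answer its evaluations with samples collected earlier. Let $c_t(v)$ be the number of agents that evaluate $v$ at virtual step $t$. Add a clock coordinate $*$ with $c_t(*)=1$. For $v\in V\cup\{*\}$, define

$$
n_t(v)=\sum_{s\le t}c_s(v),\qquad y_t(v)=\frac{c_t(v)}{n_t(v)}\qquad(0/0=0).\tag{3}
$$

**Balanced Thinning.** The real agents skip most virtual actions and repeat the others many times. An action is selected with probability roughly proportional to $\|y_t\|_2$. A feedback term keeps all the real sample counts close to the virtual ones.

**Algorithm 1: Multi-agent Coverage Control with Balanced Thinning (MAC-BT)**

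*Require:* $\texttt{Tel}$, $T$, and $\varepsilon\in(0,1]$. Set $\beta=8\log(6|V|T^2)$, $\eta=\varepsilon/(4\beta)$ and $Z_0=0$.

1. For each coverable vertex $v$, send all agents that can cover $v$ to locations where they do. Store one sample of $v$ from each.
2. For $t=1,\dots,T$:
   - (a) Obtain the action $a_t$ of $\texttt{Tel}$ and answer it with the oldest unused samples. Set $p_t=\|y_t\|_2/\eta$ and $e_t=y_t/\|y_t\|_2$.
   - (b) If $p_t>1/2$, set $\omega_t=1$ and go to (c). Otherwise set $q_t=p_t(1-\langle Z_{t-1},e_t\rangle/\beta)$, and abort if $q_t\notin[0,2p_t]$. Let $\omega_t=1/p_t$ with probability $q_t$, and $\omega_t=0$ otherwise.
   - (c) Set $Z_t=Z_{t-1}+(\omega_t-1)p_te_t$. Abort if $\|Z_t\|_\infty>\beta$.
   - (d) If $\omega_t>0$, travel along shortest paths to the configuration of $a_t$. Repeat $a_t$ for $\lceil(1+\varepsilon)\omega_t\rceil$ steps and store these samples.

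Samples taken in transit are discarded. After an abort, the agents stay where they are. The run is cut off at real time $T$.

## 4 Main Result

**Theorem 1 (lower bound).** *There are absolute constants $c,C,C_0>0$ with the following property. Let $N,K,D,M,T$ be positive integers and let $\sigma\in(0,1]$. Put $L=\lceil\log_2(MT)\rceil$, $S=\sigma\sqrt{MT}$ and $P=NDKM$. Suppose that*

$$
\min\{N,K,D\}\ge32L,\qquad NK+D\le M/2,\qquad S\ge C_0L^2P.\tag{4}
$$

*Then the instance of Section 3.1 has at most $M$ vertices, diameter at most $D$, and footprints of size at most $K$. It has $B\le2$, and $w\in[0,1]^V$ with probability at least $1-1/T$. Moreover:*

1. $R^\star_{\rm tel}\le CS\sqrt L$.
2. $\Pi\ge c\sqrt{SP}/L^3$.
3. *For $H\ge M$, every mobile algorithm that changes configuration at most $H$ times in expectation satisfies $R(\texttt{Alg})-R^\star_{\rm tel}\ge cSM/(HL^5)$.*

**Theorem 2 (upper bound).** *Let $\Lambda=\log(2N|V|T)$. For every instance of Section 2.1, every teleporting algorithm $\texttt{Tel}$, every $\varepsilon\in(0,1]$ and every fixed $w$,*

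$$
\mathbb E\,R(\text{MAC-BT},T,w)\le(1+\varepsilon)\,\mathbb E\,R(\texttt{Tel},T,w)+O\!\left(\frac{NDK|V|\,\|w\|_\infty\Lambda^2}{\varepsilon}\right).
$$

**Corollary 3.** *Write $P_B=NDK|V|B$.*

*(a) Every instance satisfies*

$$
\Pi=O\Big(\Lambda\sqrt{R^\star_{\rm tel}P_B}+\Lambda^2P_B\Big)=\widetilde O\Big(NK\sqrt{\sigma DB}\,|V|^{3/4}T^{1/4}+P_B\Big).
$$

*(b) The instances of Theorem 1 satisfy $\Pi=\Omega\big(\sqrt{R^\star_{\rm tel}P_B}/L^{13/4}\big)$.*

*(c) For fixed $\sigma\in(0,1]$ and every sufficiently large $T$, some instance with $N,K,D=O(\log T)$, $|V|=O(\log^2T)$ and $B\le2$ has $\Pi=\Omega(\sqrt\sigma\,T^{1/4})$.*

**Remark 1.** Part II of (1) is polylogarithmic on the instances in (c). Hence no algorithm can guarantee regret $R^\star_{\rm tel}+\mathrm{poly}(N,K,D,|V|)\,T^a$ with $a<1/4$, whatever its computing power. Likewise, $1/\varepsilon$ in Theorem 2 cannot be replaced by $\varepsilon^{-a}$ with $a<1$. Optimizing $\varepsilon$ would then give $\Pi=\widetilde O(T^{a/(2+2a)})$ on these instances, contradicting (c).

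**Remark 2.** Each completed episode of MAC-DT initializes or doubles a sample count, and the agents move during at most $D$ of its steps. Part 3 of Theorem 1 therefore applies with $H=DM(\log_2T+2)$. On the instances in (c), MAC-DT exceeds $R^\star_{\rm tel}$ by $\widetilde\Omega(\sqrt T)$ for any oracle and any confidence widths. The best mobile algorithm exceeds it by only $\widetilde O(T^{1/4})$. This is consistent with (1), whose Part I absorbs the difference.

### 4.1 Proof Sketches

For Theorem 1, we do not compute the optimal teleporting algorithm. We instead improve an arbitrary mobile algorithm $\texttt{Alg}$ by teleportation and bound the saving from below. Lemmas 4–7 assume (4), and all proofs are in the Appendix. Put

$$
\rho=\tau n_0,\qquad \Gamma=\tfrac12kd\lfloor N/L\rfloor,\qquad n_1=\lfloor n_0/(800L)\rfloor.
$$

Roughly, $\rho$ is the cost of learning one mode and $\Gamma$ is the cost of one change of formation.

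**Reduction to Formations** Let $\theta_{\max}=\max_j|\theta_j|$, and define the clean event $\mathcal E=\{\theta_{\max}\le4\tau\sqrt L\}$. A role is *vacant* if no agent is on any of its stations.

**Lemma 4.** *On $\mathcal E$, every formation has gap at most $1/(4L)$. Every other configuration has gap at least $kh/2+h+1/2$, where $h$ is its number of vacant roles.*

**Regret Decomposition** A *reading* of mode $j$ is a vector $X\in\mathbb R^L$ with $X(i)=2^{-i}\theta_j+\mathcal N(0,\sigma^2)$ and independent noises. Give each mode an infinite stack of readings. We realize an evaluation of the signal target of station $(j,b)$ of leader $i$ as $\frac12+bX(i)$. Readings are drawn as follows.

- A step in a formation of mode $j$ draws one reading of mode $j$, which serves all the leaders.
- Any other step draws a separate reading for each agent that evaluates a signal target. If there is no such agent, it draws one unused reading of a fixed mode.

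This gives the observations of $\texttt{Alg}$ their correct law. Let $\tau u_{j,n}$ be the posterior mean of $\theta_j$ given the first $n$ readings in its stack. Let $\hat x_{j,n}$ be a level nearest to $u_{j,n}$.

The *shadow* of $\texttt{Alg}$ is a teleporting algorithm that simulates it. When reading $n+1$ of mode $j$ is needed, the shadow plays the formation $(j,\hat x_{j,n})$ and obtains the reading from its signal targets. All other rewards are known, so it simulates their evaluations itself. The complete simulation takes between $T$ and $NT$ steps. Let $\bar R$ be its expected total gap. Gaps are nonnegative, so stopping it at time $T$ shows that $\bar R\ge R^\star_{\rm tel}$.

If reading $n+1$ of mode $j$ is drawn while $\texttt{Alg}$ is in the formation $(j,x)$, assign it the loss

$$
\tfrac\tau2\big[(x-u_{j,n})^2-(\hat x_{j,n}-u_{j,n})^2\big]\ge0.\tag{5}
$$

Assign loss $1/(4L)$ to every other drawn reading, and let $W$ be the total loss. Call a formation step an *arrival* if there is an earlier formation step and the latest one had a different pair $(j,x)$. Let $J$ be the number of arrivals.

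**Lemma 5.** $R(\texttt{Alg})\ge\bar R+\mathbb E[W+\Gamma J]-1$.

**Force exploration** Let $T_j$ be the number of readings drawn from mode $j$. We say that $\texttt{Alg}$ *explores* if $\sum_j\Pr(T_j<n_1)\le m/4$.

**Lemma 6.** *We have $R^\star_{\rm tel}\le13\tau T/(A\sqrt L)+1$. If $\texttt{Alg}$ does not explore, then $\bar R\ge R^\star_{\rm tel}+m\rho-1$.*

**Bound the cost of a stale level** The sequence $u_{j,n}$ is a random walk whose early steps have variance about $1/n_0$. Holding a level for $\ell$ readings therefore loses about $\tau\ell^2/n_0$. Balancing this loss against a fee $g$ per arrival produces the geometric mean.

**Lemma 7.** *If $\texttt{Alg}$ explores and $1\le g\le\rho/(10^8L^2)$, then*

$$
\mathbb E[W+gJ]\ge\Psi(g):=10^{-9}\,m\sqrt{\rho g}/L.
$$

**Bound the cost of thinning** For Theorem 2, the key point is that the virtual run does not depend on the coins in line 2(b). The coins decide when a sample is collected, but not which value $\texttt{Tel}$ receives. We can thus treat the vectors $y_t$ as fixed in advance.

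**Lemma 8.** *Fix $y_1,\dots,y_T$ and run lines 2(b)–(c), setting $\omega_t=0$ from an abort onward. The abort probability is at most $1/T$, and $\mathbb E\,\omega_t\le1+1/T$ for every $t$.*

## 5 Conclusion and Future Works

Part I of the MAC-DT bound can be lowered to $(1+\varepsilon)R^\star_{\rm tel}$ if Part II is multiplied by $\widetilde O(1/\varepsilon)$, and this trade-off is optimal in the worst case. The resulting price of transient behavior has exponent $1/4$ in $T$.

Our lower bound uses a directed graph, a low-rank prior tuned to the horizon, and at least logarithmically many agents. It does not determine the price for a fixed instance, a constant number of agents, or a stationary kernel on a grid. Also, while the bounds match in terms of $R^\star_{\rm tel}$ and $P_B$, their explicit forms in $N,K,D,|V|,\sigma,T$ differ by a factor $\widetilde O(\sqrt{NK})$.

## Appendix

**Notations:** We write $\asymp$ for equality up to absolute constants. Condition (4) gives $M\ge2048L^2$, so $L\ge11$ and $m\asymp M/L$. Also $3\sigma^2\le\nu^2\le4\sigma^2$. Hence

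$$
m\rho=\frac{\nu\sqrt{mT}}{(AL)^{3/2}}\asymp\frac S{L^2},\qquad m\Gamma\asymp\frac P{L^2},\qquad \Psi(\Gamma)\asymp\frac{\sqrt{SP}}{L^3}\ge\sqrt{C_0}.\tag{6}
$$

Choose $C_0$ so large that $\rho\ge10^8L^2\Gamma$ and $\Psi(\Gamma)\ge8$. Since $\Gamma\ge1$ and $\sigma\le1$,

$$
\tau=\nu^2/\rho\le10^{-7}L^{-2},\qquad n_0\ge\rho\ge10^8L^2.\tag{7}
$$

A standard normal $\zeta$ has $\mathbb Ee^{\zeta^2/4}=\sqrt2$. By Jensen's inequality, $m$ standard normals satisfy $\mathbb E\max_j\zeta_j^2\le4\log(\sqrt2m)\le4L$. Thus $\mathbb E\theta_{\max}^2\le4\tau^2L$. A union bound gives $\Pr(\mathcal E^c)\le2me^{-8L}\le e^{-7L}$. By Cauchy–Schwarz,

$$
3TM^2\,\mathbb E\big[(1+\theta_{\max})\mathbf 1_{\mathcal E^c}\big]\le6\cdot4^Le^{-7L/2}\le1.\tag{8}
$$

Always $\|w\|_\infty\le1+\theta_{\max}$, so $B\le2$. On $\mathcal E$ we have $w\in[0,1]^V$ and $2\theta_{\max}+2\tau\le1/(4L)$.

### A Proof of Lemmas 4–7

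**Proof of Lemma 4.** Let $U$ be the number of base and tie targets. A formation with $\theta_jx\ge0$ has reward at least $U+L/2$. The overlap targets have total reward at most $2\tau$.

Consider a configuration that is not a formation. If $h=0$, then every role has exactly one agent, so some tie is violated and one of its targets is uncovered. The reward is at most $U-1+L/2+\theta_{\max}+2\tau$, and the gap is at least $1/2$.

If $h\ge1$, select one agent from each role that is not vacant. These $N-h$ agents miss $hk$ base targets and cover reward at most $U-hk+L/2+\theta_{\max}+2\tau$. Each of the other $h$ agents adds at most $4L$. Indeed, a station has at most $3L+2$ targets other than base targets, and an agent off the stations covers at most one target. Since $k\ge16L$, the gap is at least

$$
h(k-4L)-\tfrac12\ge kh/2+h+\tfrac12.
$$

It follows that the optimum is a formation. By (2), the rewards of two formations differ by at most $2\theta_{\max}+\tau/2\le1/(4L)$. ∎

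**Proof of Lemma 5.** We compare each step of $\texttt{Alg}$ with the shadow steps that simulate it.

Suppose $\texttt{Alg}$ plays the formation $(j,x)$ after $n$ readings of mode $j$, and write $\hat x=\hat x_{j,n}$. By (2), its gap minus the shadow's gap is $\theta_j(\hat x-x)-\frac\tau2(\hat x^2-x^2)$. Condition on the simulation so far, including the current action. The priors are independent and sampling decisions depend only on the past, so $\theta_j$ has conditional mean $\tau u_{j,n}$. The conditional expectation of the difference is exactly (5).

Now consider any other step $t$, with $h_t$ vacant roles. At most $L+h_t$ agents cover signal targets, so at most $L+h_t$ readings are drawn. On $\mathcal E$, the shadow gaps and the losses of these readings sum to at most $(L+h_t)/(2L)\le h_t+1/2$. Lemma 4 then gives

$$
\Delta(\mathbf v_t)\ge(\text{shadow gaps})+(\text{losses})+kh_t/2.
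$$

Off $\mathcal E$, the left side is nonnegative and the right side is at most $3M^2(1+\theta_{\max})$, because at most $N$ readings are drawn and $N^2K\le M^2$. Summing over the steps and using (8),

$$
R(\texttt{Alg})\ge\bar R+\mathbb E\Big[W+\frac k2\sum_th_t\Big]-1.
$$

At an arrival, some team $i$ has a different pair $(j_i,b_i)$ than in the preceding formation. Every station now used by that team was unoccupied in the preceding formation. So at least $\lfloor N/L\rfloor$ agents have changed station, and each has spent at least $d$ intervening steps in the corridor. The number $h_t$ is at least the number of agents off the stations. Different arrivals have disjoint intervening steps, so $\frac k2\sum_th_t\ge\Gamma J$. ∎

**Proof of Lemma 6.** A reading has a sufficient statistic distributed as $\mathcal N(\theta_j,\nu^2)$.

For the first claim, teleport to take $n_2=\lceil A^2L^2n_0\rceil$ readings of each mode. Then commit to the formation that maximizes (2) at the empirical means. Exploration lasts at most $2T/(AL)$ steps. Relative to the best formation, each of them loses at most $\mathbb E[2\theta_{\max}+\tau/2]\le4.5\tau\sqrt L$ in expectation. Each later step loses at most twice the largest estimation error, which is at most $4\nu\sqrt{L/n_2}\le4\tau/(A\sqrt L)$ in expectation. The best formation is optimal on $\mathcal E$, and by (8) the event $\mathcal E^c$ adds at most $1$. This proves the first claim.

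For the second claim, define $z$ by $\Pr(|\theta_j|>z\tau)=1/(10m)$. Then $1\le z\le\sqrt{2L}$. Let $I=[(z+1/z)\tau,(z+2/z)\tau]$, and let $\varphi$ be the standard normal density. Since $\varphi(z)/z\ge\Pr(\theta_j>z\tau)$,

$$
\Pr(\theta_j\in I)\ge\frac{\varphi(z+2/z)}z\ge e^{-4}\frac{\varphi(z)}z\ge\frac{e^{-4}}{20m}.
$$

Let $E_j$ be the event that $T_j<n_1$ and $|\theta_{j'}|\le z\tau$ for all $j'\ne j$. Then $\Pr(E_j)\ge\Pr(T_j<n_1)-0.1$. The event $E_j$ is determined by the first $n_1$ readings in stack $j$ and by variables independent of $\theta_j$ and that stack. For $a\in I$, Pinsker's inequality therefore gives

$$
\big|\Pr(E_j\mid\theta_j=a)-\Pr(E_j)\big|\le\frac{\sqrt{n_1}}{2\nu}\,\mathbb E|a-\theta_j|\le2z\sqrt{n_1/n_0}\le0.1.
$$

The events $E_j\cap\{\theta_j\in I\}$ are disjoint. If $\texttt{Alg}$ does not explore, their total probability is at least $\frac{e^{-4}}{20m}(m/4-0.2m)=e^{-4}/400$.

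The function $f(\theta)=\max_x(\theta x-\tau x^2/2)$, with the maximum over levels, is even and convex. Its slope is $1-2^{-L}\ge1/2$ for $\theta\ge\tau$. So on $E_j\cap\{\theta_j\in I\}$, every formation of another mode has gap at least $\tau/(2z)$. On this event the shadow plays at least $T-n_1\ge T/2$ such formations. Hence

$$
\bar R\ge\frac{e^{-4}}{400}\cdot\frac{\tau T}{4\sqrt{2L}}\ge8\cdot10^{-6}\,\frac{\tau T}{\sqrt L}.
$$

Subtract the first bound and use $\tau T=A^3L^3m\rho$ with $A=10^7$. ∎

**Proof of Lemma 7.** Under the prior, $(u_{j,n})_{n\ge0}$ is a centered Gaussian martingale with variance $n/(n+n_0)$. It is defined from the stack, so its law does not depend on $\texttt{Alg}$. Its increments are independent, and up to index $n_1$ each has variance at least $1/(4n_0)$.

Put $\ell=\lceil n_0\sqrt{g/\rho}\rceil$. By (7) and the assumption on $g$,

$$
\ell\le2n_0\sqrt{g/\rho},\qquad \frac{\tau\ell^2}{n_0}\ge g,\qquad \frac{n_1}{3\ell}\ge\frac{\sqrt{\rho/g}}{9600L}\ge1.
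$$

For each mode, take $\lfloor n_1/(3\ell)\rfloor$ disjoint windows of $3\ell$ consecutive indices in $\{0,\dots,n_1-1\}$. Index $n$ stands for reading $n+1$. In a given window, let $u'$ and $u''$ be the averages of $u_{j,n}$ over the first and last thirds. Call the window *hard* if

$$
T_j\ge n_1,\qquad \max_{n\le n_1}|u_{j,n}|\le1,\qquad (u''-u')^2\ge\frac{\ell}{400n_0}.
$$

By Kolmogorov's inequality, the second condition fails with probability at most $n_1/n_0\le0.01$. The centered Gaussian $u''-u'$ contains at least $\ell$ increments with coefficient one, so its variance is at least $\ell/(4n_0)$. The third condition thus fails with probability at most $0.08$. Since $\texttt{Alg}$ explores, the expected number of hard windows is at least

$$
\frac m2\left\lfloor\frac{n_1}{3\ell}\right\rfloor\ge\frac{m\sqrt{\rho/g}}{38400L}.\tag{9}
$$

We show that each hard window contributes at least $g/3200$ to $W+gJ$.

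*Case 1: its readings include formation steps at two different levels.* Take the first formation step of the window whose level differs from that of the window's first formation step. The preceding formation step of $\texttt{Alg}$ either has another mode, or lies in this window and has the old level. The chosen step is therefore an arrival. Different windows give different arrivals.

*Case 2: all its formation steps have the same level $x$.* If there are none, choose any level $x$. Every point of $[-1,1]$ is within $2^{-L}$ of a level, and $1/(4L)\ge2\tau$. So every reading in the window, of either kind, has loss at least $\frac\tau2[(x-u_{j,n})^2-4^{-L}]$. By convexity,

$$
\sum_n(x-u_{j,n})^2\ge\ell(x-u')^2+\ell(x-u'')^2\ge\frac\ell2(u''-u')^2\ge\frac{\ell^2}{800n_0}.
$$

Since $4^L\ge T\ge4800n_0$, the window's loss is at least $\tau\ell^2/(3200n_0)\ge g/3200$.

All losses are nonnegative, so multiplying (9) by $g/3200$ proves the lemma. ∎

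### B Proof of Theorem 1

Lemma 9 gives the size bounds, and the claims about $w$ were shown under Notations. Part 1 follows from Lemma 6, because $\tau T/\sqrt L=A^3L^{5/2}m\rho\asymp S\sqrt L$.

Let $X=R(\texttt{Alg})-R^\star_{\rm tel}$. If $\texttt{Alg}$ does not explore, Lemmas 5 and 6 give $X\ge m\rho-2\ge\Psi(g)-2$ for every $g\le\rho$. If it explores, Lemmas 5 and 7 give $X\ge\Psi(\Gamma)-1$. In both cases $X\ge\Psi(\Gamma)/2$, and (6) yields part 2.

For part 3, put $g=\rho\,(10^{-9}m/(2LH))^2$. Then $g\le\rho/(10^8L^2)$, $gH=\Psi(g)/2$, and $\Psi(g)\asymp SM/(HL^5)$. If $g\le\Gamma$, the bound just proved gives $X\ge\Psi(g)/2$.

Suppose $g>\Gamma$, so that $\Psi(g)\ge8$. Each arrival requires its own change of configuration, so $\mathbb EJ\le H$. For an exploring algorithm, Lemma 7 gives $\mathbb EW\ge\Psi(g)/2$. Whether or not $\texttt{Alg}$ explores, we obtain $X\ge\Psi(g)/2-2\ge\Psi(g)/4$. ∎

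### C Proof of Lemma 8 and Theorem 2

**Proof of Lemma 8.** We analyze a process that never aborts and agrees with the algorithm until an abort. If $p_t>1/2$, it sets $Z_t=Z_{t-1}$. Otherwise, it draws $\xi_t\sim\mathrm{Bernoulli}(q_t)$ when $q_t\in[0,2p_t]$, and sets $\xi_t=q_t$ when not. It then sets

$$
Z_t=Z_{t-1}+(\xi_t-p_t)e_t=Q_tZ_{t-1}+(\xi_t-q_t)e_t,\qquad Q_t=I-\frac{p_t}\beta e_te_t^\top.
$$

The last summand has conditional mean zero. Hence $\mathbb EZ_t=0$ and $\mathbb Eq_t=p_t$. We prove by induction that

$$
\mathbb E\exp\langle z,Z_t\rangle\le\exp(2\beta\|z\|_2^2)\qquad\text{whenever }\|z\|_2\le1.\tag{10}
$$

Only steps with $p_t\le1/2$ matter. Put $\lambda=\langle z,e_t\rangle\in[-1,1]$. In the Bernoulli case, the conditional expectation of $e^{\lambda(\xi_t-q_t)}$ is at most $\exp(q_t(e^\lambda-1-\lambda))\le\exp(2p_t\lambda^2)$. In the other case it equals $1$. Moreover, $\|Q_tz\|_2^2\le\|z\|_2^2-p_t\lambda^2/\beta$. Applying the induction hypothesis to $Q_tz$ proves (10).

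For a unit vector $a$, take $z=a/4$ in (10). Markov's inequality and the bound $x^+\le4e^{x/4}$ give

$$
\Pr(\langle a,Z_t\rangle>\beta)\le e^{-\beta/8},\qquad \mathbb E(\langle a,Z_t\rangle-\beta)^+\le4e^{-\beta/8}.
$$

Take a union bound over all steps, both signs, the $|V|+1$ coordinate vectors, and $e_t$. The abort probability is at most $2T(|V|+2)e^{-\beta/8}\le1/T$.

If $p_t>1/2$, then $\omega_t\le1$. Otherwise $\omega_t\le\xi_t^+/p_t$, and

$$
\mathbb E\xi_t^+=\mathbb Eq_t^+=p_t+\frac{p_t}\beta\,\mathbb E(\langle e_t,Z_{t-1}\rangle-\beta)^+\le p_t(1+1/T).\qquad∎
$$

**Proof of Theorem 2.** Fix $w$. Draw in advance an infinite list of independent samples for each vertex, and let the stored samples be its successive entries. Let $a_1,\dots,a_T$ be the run of $\texttt{Tel}$ that reads these lists in order. It has the law of an actual teleporting run and is independent of the thinning coins. Condition on the lists and on the random seed of $\texttt{Tel}$, so that Lemma 8 applies. We also ignore the cutoff at real time $T$, which can only add nonnegative gaps.

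*The samples never run out.* Suppose there is no abort through step $t$. We have $\eta(Z_s-Z_{s-1})=(\omega_s-1)y_s$. Summation by parts and (3) give, for every $v\in V\cup\{*\}$,

$$
\Big|\sum_{s\le t}(\omega_s-1)c_s(v)\Big|=\eta\,\Big|n_t(v)Z_t(v)-\sum_{s\le t}c_s(v)Z_{s-1}(v)\Big|\le2\eta\beta\,n_t(v)=\frac\varepsilon2n_t(v).
$$

Therefore

$$
\sum_{s\le t}\lceil(1+\varepsilon)\omega_s\rceil c_s(v)\ge(1+\varepsilon)(1-\varepsilon/2)\,n_t(v)\ge n_t(v).
$$

Line 1 stored at least $c_{t+1}(v)$ further samples of each $v\in V$, so step $t+1$ can be answered. By induction, the simulation follows $a_1,\dots,a_T$ until an abort. Taking $v=*$ shows that a run without an abort lasts at least $T$ real steps.

*There are few trips.* Lemma 8 gives $\Pr(\omega_t>0)\le2p_t$. For each $v$, the first nonzero $y_t(v)$ equals $1$, and each later one is at most $\log(n_t(v)/n_{t-1}(v))$. Including line 1, the expected number of trips is at most

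$$
|V|+\frac2\eta\sum_t\|y_t\|_1\le|V|+\frac{8\beta}\varepsilon(|V|+1)\big(1+\log(NT)\big)=O(|V|\Lambda^2/\varepsilon).
$$

*Regret.* Put $\bar\Delta=2NK\|w\|_\infty$. Charge each trip $(D+1)\bar\Delta$, which pays for its travel and for either the rounding in line 2(d) or the sampling step in line 1. An abort costs at most $T\bar\Delta$, so aborts contribute at most $\bar\Delta$ in expectation. The remaining expected regret is at most

$$
(1+\varepsilon)\sum_t\mathbb E[\omega_t]\,\Delta(a_t)\le(1+\varepsilon)\sum_t\Delta(a_t)+2\bar\Delta.
$$

Add these terms and average over the lists and the seed. ∎

### D Proof of Corollary 3

For (a), apply Theorem 2 to teleporting algorithms whose regrets approach $R^\star_{\rm tel}$, and average over the prior. This gives $\Pi\le\varepsilon R^\star_{\rm tel}+O(P_B\Lambda^2/\varepsilon)$. Optimizing over $\varepsilon\in(0,1]$ gives the first bound, and Lemma 10 gives the second.

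Claim (b) follows from parts 1 and 2 of Theorem 1 and from $P_B\le2P$.

For (c), take $N=K=D=64\lceil\log_2T\rceil$ and $M=4N^2$. For large $T$ we have $M\le T$, so $32L\le N$. Also $S=2\sigma N\sqrt T$ and $P=4N^5$. Hence (4) holds for large $T$, and $\sqrt{SP}/L^3\ge\sqrt\sigma\,T^{1/4}$. ∎

### E Auxiliaries

**Lemma 9 (size of the instance).** *Under (4), the graph of Section 3.1 is strongly connected and has at most $M$ vertices, diameter at most $D$, and footprints of size at most $K$.*

*Proof.* There are at most $2mL+4N$ stations and fewer internal tree vertices. There are $Nk$ base targets, $2mL$ signal targets, at most $4N+2L^2$ tie targets, and at most $L^2$ overlap targets. With the corridor, the total is at most

$$
6mL+Nk+12N+3L^2+d\le M/2+NK+D\le M,
$$

since $12N+3L^2\le15NL\le NK/2$.

The tree therefore has depth at most $L$, and every target is attached to some station. Every vertex outside the corridor reaches $o_1$ within $L+2$ steps, and $o_1$ reaches every vertex within $d+L$ steps. A corridor vertex reaches every vertex within $d+L+1$ steps. So the diameter is at most $d+2L+2\le D$.

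A station's footprint has size at most $1+k+(3L+2)\le K$. Every other footprint has size at most $3$. ∎

**Lemma 10 (a standard teleporting bound).** *Every instance satisfies $R^\star_{\rm tel}=O\big(\sigma NK\sqrt{|V|T\Lambda}+NK|V|B\big)$.*

*Proof.* Keep one sample per step, and begin by sampling each coverable vertex once. Let $n_v$ and $\hat w(v)$ be the sample count and empirical mean of $v$. Put $r(n)=\sigma\sqrt{2\log(2|V|T^2)/n}$. At each later step, choose an optimal configuration for the map $\hat w(v)+r(n_v)$ and sample its least-sampled covered vertex.

For each fixed $w$, all the inequalities $|\hat w(v)-w(v)|\le r(n_v)$ hold with probability at least $1-1/T$. On that event, a step that samples $v$ has gap at most $2NKr(n_v)$. The sum of $n_v^{-1/2}$ over these steps is at most $2\sqrt{|V|T}$. The initial steps and the failure event contribute at most $2NK(|V|+1)B$ in expectation. ∎
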